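# Scenario lattices for diffusions: a sharp error bound, uniform in the number of decision stages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glanzer and Pflug showed that the optimal value of a multistage stochastic program converges when a scalar diffusion is replaced by a birth-and-death lattice of mesh $h=2^{-N}$. Their theorem fixes the number of stages and gives no rate. We prove an error bound of order $h$ whose constant is independent of the number and position of the decision dates. These may be any points of the lattice's time grid within a fixed horizon. The order $h$ is optimal. The diffusion must have Lipschitz coefficients and, in the lattice coordinate, satisfy a uniform ellipticity condition and growth conditions. The feasible set must be deterministic, and the cost must be Lipschitz in the scenario for a weighted $\ell^1$ distance of bounded total weight. No convexity or continuity in the decisions is needed. The nested distance cannot yield this bound, since it need not tend to zero when the dates become dense. The proof constructs two causal couplings instead, one in each direction.

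**Keywords** Stochastic programming · Scenario lattice · Markov chain approximation · Rate of convergence · Causal coupling · Nested distance

## 1 Introduction

A lattice model for a continuous-time decision problem has two kinds of resolution:

- *The mesh.* It determines how finely the uncertainty is represented. Here the space step is $h=2^{-N}$ and the time step is $h^2$.
- *The dates.* They determine when decisions are taken and when costs occur. A production plan may be revised monthly, while a storage facility may trade at every step of the lattice.

The purpose of this paper is to show that, for a large class of problems, the worst-case discretization error is governed by the mesh alone.

Glanzer and Pflug [11, Theorem 2.2] analyzed a lattice construction going back to [18]. For a convex problem with a fixed number of stages, they proved convergence of the optimal values. Their estimate is a sum of stagewise Wasserstein errors, each multiplied by a product of stability factors over the later stages. The stagewise errors are shown to vanish, but no rate is obtained. The argument passes through the nested distance [16], which is also the basis of recent bounds for scenario trees [17]. A stability theory for Markovian problems in terms of Fortet–Mourier distances is given in [20].

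Rates are known for related questions. The strong approximation of Komlós, Major and Tusnády [15] and the Wasserstein estimates for Markov chain approximations in [2,3] compare paths without regard to the flow of information. They therefore do not control multistage values. For optimal stopping, Skorokhod embeddings give trees with an error of order $1/4$ in the time step [7]. Bartl et al. [6] prove a quantitative Donsker theorem in an adapted Wasserstein distance that permits a delay of information, and the recent works [12,14] also allow such delays. To our knowledge, no sharp bound is available for general multistage problems with arbitrarily many dates.

Our contribution has three parts. Each concerns a scalar diffusion with Lipschitz coefficients that satisfies the ellipticity and growth conditions of Assumption 2.1.

First, we construct a coupling that generates the lattice process from the diffusion without anticipation or delay, and another that does the converse. In both, the expected error is $O(h)$ at every stopping time of the generated process up to a fixed horizon $T$ (Theorem 3.1).

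Second, we deduce that the optimal values under the diffusion law $\mathbb P$ and the lattice law $\mathbb P^N$ satisfy
$$|v^*(\mathbb P)-v^*(\mathbb P^N)|\le C_T\,L\,2^{-N}$$
(Theorem 4.1). Here the feasible set is deterministic, the dates lie on the time grid, and $L$ bounds the sum of the Lipschitz constants of the cost with respect to the individual observations. The constant $C_T$ does not depend on the decision problem. For Brownian motion it does not depend on $T$ either. The same holds for dissipative models such as Vašíček's, if $N$ is large and the Lipschitz constants do not depend on the decisions.

Third, we prove a matching lower bound for every such model and every choice of dates, once $N$ is large (Proposition 4.1). For Brownian motion with $M$ equally weighted dates, the nested distance exceeds the true worst-case error by a factor of order at least $\sqrt M$ (Proposition 5.1).

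Two ideas are borrowed. Transferring policies along causal couplings is familiar from causal transport [1,5]. The sampling rule in our coupling comes from the intertwining of Markov processes [10,19]. An exact intertwining is not at hand here. The new step is to correct an approximate one, using a kernel whose tails are heavy enough to absorb all accumulated defects and light enough to have a bounded first moment.

Section 2 describes the lattice. Section 3 constructs the couplings, and Sect. 4 proves the error estimate. Section 5 contains examples and the comparison with the nested distance. Section 6 concludes.

## 2 Scenario lattices for diffusion processes

Let $X$ solve
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t, \tag{1}$$
with a constant initial value and Lipschitz coefficients. Fix $\Lambda\in\mathbb R$ such that $(\mu(r)-\mu(r'))(r-r')\le\Lambda(r-r')^2$ for all $r,r'$.

**Algorithm 2.1** (Markov chain approximation [11,18]) Let $h=2^{-N}$, $N\ge0$.

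1. Choose a strictly monotone, three times differentiable $H:\mathbb R\to\mathbb R$ with $H(0)=X_0$, and functions $a,b$ with $0\le a\le1$, such that
$$\mu(H)=bH'+\tfrac12aH'',\qquad \sigma^2(H)=a\,(H')^2. \tag{2}$$
2. Let $S^N$ be the Markov chain on $h\mathbb Z$ that starts at $0$, moves from $y$ to $y\pm h$ with probability
$$p^\pm(y)=\min\{1,\max\{0,\tfrac12(a(y)\pm hb(y))\}\},$$
and otherwise stays at $y$.
3. Put $X^N_{kh^2}=H(S^N_k)$.

In the notation of [11], $a=\tau^2\circ H$ and $b=g\circ H$. We have shifted the initial node to $0$.

**Assumption 2.1** The functions $a,b$ are locally Lipschitz, and there are $a_0,C_0>0$ such that
$$a(y)\ge a_0,\qquad |a'(y)|+|b'(y)|\le C_0e^{C_0|y|}\ \text{ a.e.},\qquad y\,b(y)\le C_0(1+y^2).$$

This assumption is in force throughout. It is not made in [11], whereas the recurrence assumed there is not needed here. The first condition cannot simply be omitted: for $H(y)=y$, $a=0$ and $b=1$, the lattice moves at half the correct speed.

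We single out two cases.

- **(B)** *Brownian case:* $H$ is affine, $a$ is constant and $b=0$.
- **(D)** *Dissipative case:* $\Lambda<0$, and $b(y)\operatorname{sgn}y\to-\infty$ as $|y|\to\infty$.

Unless indicated otherwise, $C,c>0$ denote constants depending only on the model, and $V$ denotes a function of the form $Ce^{C|y|}$. They may change from line to line, but never depend on $h$. By (2), $|H'|\le C(1+|H|)$ and $H''=2(\mu(H)-bH')/a$. Gronwall's lemma therefore gives
$$|H|+|H'|+|H''|+|H'''|+|b|\le V. \tag{3}$$

The equation $dS_t=b(S_t)\,dt+\sqrt{a(S_t)}\,dW_t$ has a unique nonexplosive strong solution. For $S_0=0$, the process $H(S)$ has the law of $X$. We compare the two discrete-time processes $(S_{kh^2})_k$ and $(S^N_k)_k$.

Each of them is a recursion driven by i.i.d. *noise*. For the diffusion, the $k$-th noise variable is the Brownian increment path over the $k$-th step. For the chain, it is a uniform variable $\zeta$ on $(0,1)$. The chain moves down if $\zeta<p^-$ and up if $\zeta>1-p^+$.

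**Lemma 2.1** *Let $Z$ be either process, started at a state $z$.*

*(i) For $\lambda,T>0$ there is $C=C(\lambda,T)$ with $\mathbb Ee^{\lambda|Z_k|}\le Ce^{C|z|}$ for $kh^2\le T$. In case (D), with $z=0$ and $h\le h_0(\lambda)$, we have $\sup_k\mathbb Ee^{\lambda|Z_k|}\le C(\lambda)$.*

*(ii) If $nh^2\le1$, then $\big\|\max_{k\le n}|H(Z_k)-H(z)|\big\|_{L^2}\le h\sqrt n\,V(z)$.*

*(iii) If $Z'$ is the same process, started at $z'$ and driven by the same noise, then*
$$\mathbb E|H(Z_1)-H(Z_1')|\le e^{\Lambda h^2}|H(z)-H(z')|+h^3\big(V(z)+V(z')\big).$$

*Proof* Put $\langle y\rangle=\sqrt{1+y^2}$. We begin with the diffusion. By Itô's formula, $e^{-Ct}\langle S_t\rangle$ is at most $\langle z\rangle$ plus a martingale with quadratic variation at most $t$. In case (D), the generator maps $e^{\lambda\langle y\rangle}$ to a function bounded above by $C-e^{\lambda\langle y\rangle}$. These facts give (i). The process $H(S)$ solves an equation with Lipschitz coefficients, so (ii) is the standard moment estimate. Two solutions with the same noise stay ordered, and Gronwall's lemma gives (iii).

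The chain has mean step $h^2\bar b$, where $\bar b$ has the sign of $b$ and $\min\{|b|/2,1/h\}\le|\bar b|\le|b|$. Taylor's formula and Hoeffding's lemma give
$$\mathbb Ee^{\lambda\langle Z_1\rangle}\le\exp\Big(\lambda\langle z\rangle+h^2\Big[\lambda\frac{z\bar b(z)}{\langle z\rangle}+\frac{\lambda+\lambda^2}2\Big]\Big).$$
Since $z\bar b(z)\le C_0\langle z\rangle^2$, we may iterate, multiplying $\lambda$ by $1+C_0h^2$ at each step. This proves the first part of (i). In case (D) and for small $h$, the square bracket is at most $-1$ outside a fixed compact set. The right side is then at most $e^{-h^2}e^{\lambda\langle z\rangle}+Ch^2$, which proves the second part.

Next,
$$|\mathbb EH(Z_1)-H(z)-h^2\mu(H(z))|\le h^3V(z). \tag{4}$$
If $h|b(z)|\le a_0$, the probabilities are not truncated, and (4) follows from (2), (3) and Taylor's formula. Otherwise $1/h\le V(z)$, and the trivial bound $hV(z)$ suffices. Thus the increments of $H(Z)$ are bounded by $hV(Z_k)$, and their conditional means by $h^2V(Z_k)$. The Doob decomposition, Doob's inequality and (i) give (ii).

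For (iii), let $z<z'$. The order can be reversed only if $z'=z+h$. This happens with probability
$$(p^+(z)+p^-(z+h)-1)_+\le h^2V(z).$$
Without truncation the inequality follows from $a\le1$ and the bound on $b'$. With truncation it follows from $1/h\le V(z)$. Hence $\mathbb E|H(Z_1)-H(Z_1')|$ exceeds $\pm\mathbb E[H(Z'_1)-H(Z_1)]$ by at most $h^3V(z)$, where the sign is that of $H(z')-H(z)$. Now apply (4). □

## 3 Causal coupling of lattice and diffusion

**Definition 3.1** (*Causal coupling*) Call one of the two processes the *input* $Z$, with noise $\zeta$, and the other the *output* $Y$, with noise $\eta$. A causal coupling consists of a random element $U$, independent of $\zeta$, and Borel maps $\Psi_k$ such that the variables
$$\eta_k=\Psi_k(U,\zeta_1,\dots,\zeta_k)$$
are i.i.d. with the law required of the output noise. We write $\mathcal F_k=\sigma(U,\zeta_1,\dots,\zeta_k)$ and $\mathcal G_k=\sigma(\eta_1,\dots,\eta_k)$.

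The output has the correct transition law given $\mathcal G_k$, but not necessarily given $\mathcal F_k$. This leaves room to steer it toward the input. Every statement of this section holds for both assignments of the roles.

### 3.1 Estimates for a local model

In Sects. 3.1 and 3.2, the space and time steps equal one, and constants depend only on $a_0$. Let $n\ge4/a_0^2$ be an integer and $\delta=n^{-1/2}$. Consider $\alpha,\beta:\mathbb R\to\mathbb R$ such that $\beta$ vanishes outside an interval of length $22\sqrt n$ and
$$a_0\le\alpha\le1,\qquad \operatorname{Lip}\alpha\le\delta,\qquad|\beta|\le\delta,\qquad\operatorname{Lip}\beta\le\delta^2. \tag{5}$$

The *local model* consists of two processes. The first is the diffusion with generator $\mathcal L=\frac12\alpha\partial^2+\beta\partial$, semigroup $P_t$ and transition density $p_t$. The second is the chain on $\mathbb Z$ with
$$Q(i,i\pm1)=\tfrac12(\alpha(i)\pm\beta(i)),\qquad Q(i,i)=1-\alpha(i).$$

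Put $P=P_1$, $A=Q-I$ and $G_m(d)=m^{-1/2}e^{-cd^2/m}$ for $m\ge1$. The constant $c$ in $G_m$ may decrease from line to line. Bounds by $CG_m$ are preserved under shifts of size $O(\sqrt m)$. They are also preserved by $P_r$ for $r\le1$, because the increments over such times are uniformly sub-Gaussian.

Estimates like the following are classical, see [9,13]. We include a proof because $Q$ may be periodic or nearly so.

**Lemma 3.1** *For $m\ge1$ and $l=0,1,2$,*
$$|(I-Q^2)^lQ^m(i,z)|\le Cm^{-l}G_m(i-z),\qquad |\mathcal L^lp_m(\cdot,z)(y)|\le Cm^{-l}G_m(y-z).$$
*Moreover, $Q^{2m}(z,z)\ge cm^{-1/2}$, and $p_m(y,z)\ge cm^{-1/2}$ if $|y-z|^2\le m$.*

*Proof* Let $\pi$ be the reversible measure of $Q$ with $\pi_0=1$, and let $\gamma_i=\pi_iQ(i,i+1)$. We have
$$\frac{\pi_{i+1}\alpha(i+1)}{\pi_i\alpha(i)}=\frac{1+\beta(i)/\alpha(i)}{1-\beta(i+1)/\alpha(i+1)},\qquad \frac{|\beta|}{\alpha}\le\frac12,\qquad\sum_i|\beta(i)|\le23.$$
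Hence $c\le\pi_i,\gamma_i\le C$. The scale function, with increments $1/\gamma_i$, is bi-Lipschitz and turns the chain into a martingale. Azuma's inequality gives
$$\sum_{j:|j-i|\ge d}Q^m(i,j)\le2e^{-cd^2/m}. \tag{6}$$

For finitely supported $f$, we have $\|f\|_\infty^2\le2\|f\|_2\|f(\cdot+2)-f\|_2$ and $\|f\|_2^2\le\|f\|_1\|f\|_\infty$. These yield the Nash inequality
$$\|f\|_2^6\le4\|f\|_1^4\,\|f(\cdot+2)-f\|_2^2.$$
Apply it to $f=Q^m\mathbf 1_z$, whose $\ell^1(\pi)$ norm is $\pi_z$, and put $e_m=\|f\|^2_{\ell^2(\pi)}$. Since $Q^2(i,i+2)\ge c$,
$$e_m-e_{m+1}=\langle(I-Q^2)f,f\rangle_\pi\ge ce_m^3.$$
Thus $e_m\le C(1+m)^{-1/2}$. Splitting $Q^m$ into three nearly equal powers and using the spectral theorem on the middle one, we get, for every $l\ge0$,
$$|\psi_l(m)|\le C_l\,m^{-l-1/2},\qquad\text{where }\psi_l(m):=(I-Q^2)^lQ^m(i,z). \tag{7}$$

Let $d=|i-z|$. In the Chapman–Kolmogorov equation at time $\lfloor m/2\rfloor$, each intermediate point is at distance at least $d/2$ from $i$ or from $z$. Reversibility, (6) and (7) thus give the asserted bound for $l=0$.

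Suppose the bound holds for $l$, with exponent $c$. Since $\psi_{l+1}(m)=\psi_l(m)-\psi_l(m+2)$, for integers $1\le k\le m$ we have
$$|\psi_{l+1}(m)|\le\frac{|\psi_l(m)|+|\psi_l(m+2k)|}{k}+(k-1)\sup_{m'\ge m}|\psi_{l+2}(m')|.$$
Choosing $k=\lceil me^{-cd^2/(6m)}\rceil$ and using (7) gives the bound for $l+1$. The lower bound follows from $Q^{2m}(z,z)=\pi_z\sum_jQ^m(z,j)^2/\pi_j$, (6) and the Cauchy–Schwarz inequality.

For the diffusion, $\mathcal Lv=(\gamma v')'/\pi$, where now $\gamma(y)=\exp\int_0^y2\beta/\alpha$ and $\pi=2\gamma/\alpha$. Both lie in $[c,C]$. In the bi-Lipschitz coordinate $\int_0^y\pi$, the generator is $\partial(\gamma\pi\,\partial)$. Aronson's theorem [4] states that the heat kernel of a uniformly elliptic operator in divergence form has two-sided Gaussian bounds for all $t>0$, with constants depending only on the ellipticity bounds. This gives the case $l=0$ and the lower bound.

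The spectral theorem gives $|\mathcal L^lp_t|=|\partial_t^lp_t|\le C_lt^{-l-1/2}$. The interpolation above now applies with derivatives in place of differences and with the real step $k=te^{-cd^2/(6t)}$. □

Let $K$ be the transition kernel of the input and $K'$ that of the output, so that $\{K,K'\}=\{P,Q\}$. We need a Markov kernel $\Pi$ from output states to input states. If $K=P$, let $\Pi(i,\cdot)$ be the point mass at $i$. If $K=Q$, let
$$\Pi=JB,\qquad B=\tfrac14(I+Q)^2,\qquad Jv(y)=\sum_i\chi(y-i)v(i),$$
where $\chi$ is the centered cubic B-spline, that is, the density of a sum of four independent uniform variables on $[-\frac12,\frac12]$. Measures on the input space are identified with their densities with respect to Lebesgue or counting measure, denoted $dz$.

**Lemma 3.2** *Put $\varepsilon_m=m^{-2}+\delta m^{-1}+\delta^2m^{-1/2}$. For $m\ge1$,*
$$|(\Pi K-K'\Pi)K^m(y,z)|\le C\varepsilon_mG_m(y-z). \tag{8}$$
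*For every integer $w\ge1$ and $R=w+|y-z|^2$,*
$$\sum_{w\le m\le CR}\Pi K^m(y,z)\ge c\sqrt R. \tag{9}$$

*Proof* The mean value theorem and the identity $(\gamma v')'=\pi\mathcal Lv$ give
$$|v'(y)|\le C\sup_{[y,y+r]}\big(r^{-1}|v|+r|\mathcal Lv|\big),\qquad|v''|\le C(|\mathcal Lv|+\delta|v'|).$$
Let $u=p_m(\cdot,z)$. Both $u$ and $\mathcal Lu$ are $C^2$, since $\gamma\in C^1$ and $u$ lies in the domain of every power of $\mathcal L$. Taking $r=\lceil\sqrt m\rceil$ and $v=u,\mathcal Lu$, we obtain from Lemma 3.1
$$\delta^2|u'|+\delta|u''|+\delta|(\mathcal Lu)'|+|(\mathcal Lu)''|\le C\varepsilon_mG_m(\cdot-z). \tag{10}$$

The same estimate holds for $u=BQ^m(\cdot,z)$, with $A$ and the first and second differences $\nabla,\Delta$ in place of $\mathcal L$ and the derivatives. Indeed,
$$AB=-\tfrac14(I+Q)(I-Q^2),\qquad A^2B=\tfrac14(I-Q^2)^2,$$
so Lemma 3.1 bounds $u$, $Au$ and $A^2u$. The discrete divergence form is $\pi_iAv(i)=\gamma_i\nabla v(i)-\gamma_{i-1}\nabla v(i-1)$.

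Write $\simeq$ for equality up to $C\varepsilon_mG_m$. If $K=P$, the quantity in (8) is $(Pu-Qu)(i)$. Taylor's formula in time gives $Pu-u\simeq\mathcal Lu$. By (5) and (10),
$$\begin{aligned}
Qu(i)-u(i)&=\frac{\alpha(i)}2\int_{-1}^1(1-|r|)u''(i+r)\,dr+\frac{\beta(i)}2\int_{-1}^1u'(i+r)\,dr\\
&\simeq\int_{-1}^1(1-|r|)\mathcal Lu(i+r)\,dr\simeq\mathcal Lu(i).
\end{aligned}$$
The last step uses the symmetry of the weight. This proves (8) for $K=P$.

If $K=Q$, the quantity in (8) is
$$JQu-PJu=JAu-\int_0^1P_r\mathcal LJu\,dr.$$
Let $J_0$ denote linear interpolation. Then $(Jv)''=J_0\Delta v$, and $(Jv)'$ is an average of nearby values of $\nabla v$. Both $J$ and $J_0$ reproduce affine functions, so $|Jv-J_0v|$ is at most a constant times the largest nearby value of $|\Delta v|$. Hence (5) and the discrete form of (10) give
$$\mathcal LJu\simeq J_0Au\simeq JAu,\qquad\mathcal LJAu\simeq0.$$
The second relation implies $P_rJAu\simeq JAu$ for $r\le1$, and (8) follows.

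For $K=P$, (9) follows by summing the lower bound of Lemma 3.1 over $R\le m\le2R$. For $K=Q$, the measure $\Pi(y,\cdot)$ is carried by points $i$ with $|i-z|\le5\sqrt R$. From such a point $i\ne z$, the chain reaches $z$ before $2i-z$ with probability at least $c$, because the scale function is bi-Lipschitz. By (7), it stays between these two points for $m$ steps with probability at most $C\sqrt{R/m}$. So it hits $z$ within $CR$ steps with probability at least $c/2$. After that, the expected number of visits to $z$ at the lags $2m$, $R\le m\le2R$, is at least $c\sqrt R$. □

### 3.2 Construction of the conditional laws

**Proposition 3.1** *There are $n_0$ and $C$, depending only on $a_0$, with the following property. Consider a local model with $n\ge n_0$, input $\bar Z$ and output $\bar Y$, where $\bar Y_0$ is prescribed. Then there are a causal coupling for the first $n$ steps and a $U$-measurable initial state $\bar Z_0$ such that*
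$$\mathbb E\big[\,|\bar Z_k-\bar Y_k|\ \big|\ \mathcal G_k\big]\le C,\qquad k=0,\dots,n.$$

*Proof* We first prescribe the conditional density of $\bar Z_k$ given $\mathcal G_k$, as a function of i.i.d. output noise. Then we realize it by a coupling.

For $r\ge1$ put $\theta(r)=r^{-1/4}+\min\{r/n,n/r\}^{1/4}$. Then $\theta\le2$ and, uniformly in $n$,
$$\frac{\theta(r)}{\theta(r')}\le\max\Big\{\frac r{r'},\frac{r'}r\Big\}^{1/4},\qquad\sum_{m\ge1}\frac{\theta(m)}m+\sum_{i\ge0}\theta(2^i)^{1/2}\le C. \tag{11}$$

**I: Regular paths.** Let $d_j^2=C_1\,j\,\theta(j)^{-1/2}$, which increases in $j$, and let
$$E_s=\{|\bar Y_k-\bar Y_s|\le d_{k-s}\text{ for all }s<k\le n\}.$$
Over $j\le n$ steps, the drift contributes at most $\sqrt j$ and the martingale part has variance at most $j$. Doob's inequality on dyadic ranges of $j$ gives
$$\Pr(E_s^c\mid\mathcal G_s)\le CC_1^{-1}\sum_i\theta(2^i)^{1/2}\le\tfrac12,$$
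once $C_1$ is fixed large enough. For $k\ge s$, set
$$\omega^s_k=\Pr(E_s\mid\mathcal G_k)/\Pr(E_s\mid\mathcal G_s).$$
This is a martingale in $k$ with values in $[0,2]$ and $\omega_s^s=1$. For $k>s$ it vanishes unless $|\bar Y_k-\bar Y_s|\le d_{k-s}$.

**II: An approximate intertwining.** Let $w$ be an integer, to be chosen in Step IV, and assume $n\ge w^2$. Until then, constants do not depend on $w$. Define
$$\Gamma=\sum_{m\ge w}m^{-3/2}\theta(m),\qquad q_m=\Gamma^{-1}m^{-3/2}\theta(m),\qquad\kappa=\sum_{m\ge w}q_m\Pi K^m.$$
Then $\kappa$ is a Markov kernel and $w^{-3/4}\le\Gamma\le Cw^{-1/2}$. In particular, $\Gamma^{-1}\le\sqrt n$. The weights $q_m$ decrease. With $R=w+|y-z|^2$, we get from (9), (11) and Lemma 3.1
$$\kappa(y,z)\ge\frac c\Gamma\,\frac{\theta(R)}R,\qquad\int|z-y|\,\kappa(y,z)\,dz\le C\sum_m q_m\sqrt m\le Cw^{3/4}. \tag{12}$$
The *defect* of $\kappa$ is the signed kernel of total mass zero
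$$D=\kappa K-K'\kappa=\sum_{m\ge w}q_m(\Pi K-K'\Pi)K^m.$$

**III: Accumulated defects.** We claim that
$$\sum_{j=1}^n\ \sup_{|y'-y|\le d_j}|DK^{j-1}(y',z)|\le C\,\frac{\theta(R)}R. \tag{13}$$
By (8), the term with indices $j$ and $m$ is at most $Cq_m\varepsilon_lG_l(y'-z)$, where $l=m+j-1\ge\max\{w,j\}$. Since $|y'-y|\le d_l$,
$$G_l(y'-z)\le C\,l^{-1/2}\,\theta(l)^{-1}\min\{1,(l/R)^2\}.$$
Indeed, if $|y-z|\ge2d_l$, then $|y'-z|\ge|y-z|/2$ and the Gaussian factor suffices. Otherwise $R\le Cl\theta(l)^{-1/2}$, and the bound $G_l\le l^{-1/2}$ suffices.

Let $\bar q_l$ be the sum of the weights $q_m$ with $m\ge w$ and $l-n<m\le l$. We have
$$\bar q_l\,\varepsilon_l\le Cl^{-3/2}\theta(l)^2.$$
For $l\le2n$, this follows from $\bar q_l\le1$ and $\varepsilon_l=l^{-3/2}\big(l^{-1/2}+(l/n)^{1/2}+l/n\big)$. For $l>2n$, it follows from
$$\bar q_l\le Cn\Gamma^{-1}l^{-3/2}\theta(l),\qquad\varepsilon_l\le3n^{-1}l^{-1/2},\qquad\Gamma^{-1}l^{-1/2}\le(n/l)^{1/2}\le\theta(l).$$
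The left side of (13) is therefore at most $C\sum_l\theta(l)/\max\{l,R\}^2$. By (11), this is at most $C\theta(R)/R$.

**IV: Exact conditional densities.** Define the $\mathcal G_k$-measurable function
$$f_k(z)=\kappa(\bar Y_k,z)+\sum_{s=0}^{k-1}\omega_k^s\,DK^{k-s-1}(\bar Y_s,z).$$
Its integral is one. By Step I, (12) and (13), the sum has absolute value at most $C\Gamma\kappa(\bar Y_k,z)$. Fix $w$ so large that $C\Gamma\le\frac12$ for every $n$, and take $n_0\ge w^2$. Then $f_k$ is a probability density, and
$$\tfrac12\kappa(\bar Y_k,\cdot)\le f_k\le\tfrac32\kappa(\bar Y_k,\cdot). \tag{14}$$
The martingale property of $\omega^s$ and the definition of $D$ give
$$\mathbb E[f_{k+1}\mid\mathcal G_k]=(K'\kappa+D)(\bar Y_k,\cdot)+\sum_{s<k}\omega_k^s\,DK^{k-s}(\bar Y_s,\cdot)=f_kK. \tag{15}$$

**V: Sampling.** We use the rule of [10], with the history-dependent densities $f_k$. Let $\phi$ be the law of one output noise variable, and write $f_{k+1}(e;z)$ to display the dependence on $\eta_{k+1}=e$.

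Draw $\bar Z_0$ from $f_0$. At step $k+1$, first obtain $\bar Z_{k+1}$ from $\bar Z_k$ and $\zeta_{k+1}$. Then use a fresh independent component of $U$ to draw $\eta_{k+1}$ from
$$\frac{f_{k+1}(e;\bar Z_{k+1})}{(f_kK)(\bar Z_{k+1})}\,\phi(de).$$
By (14) and (15), this is a probability measure.

Suppose that $\bar Z_k$ has conditional density $f_k$ given $\mathcal G_k$. Then the conditional law of $(\bar Z_{k+1},\eta_{k+1})$ is $f_{k+1}(e;z)\,dz\,\phi(de)$. Hence $\eta_{k+1}$ has law $\phi$ and is independent of $\mathcal G_k$, and $\bar Z_{k+1}$ has conditional density $f_{k+1}$ given $\mathcal G_{k+1}$. By induction we have a causal coupling. The asserted bound follows from (12) and (14). □

### 3.3 From the local model to the lattice

We return to the processes of Sect. 2. Since $b$ may be unbounded, we couple them over blocks of time whose length depends on the current state.

**Proposition 3.2** *For every output state $y$ there are an integer $n$ with $1/V(y)\le nh^2\le1$, a causal coupling for $n$ steps, and a $U$-measurable input state $\hat Z_0$ with $|\hat Z_0-y|\le8$, such that the following holds. Let $Y$ start at $y$, let the input $\hat Z$ start at $\hat Z_0$, and put*
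$$\rho=h\sqrt n,\qquad\tau=\min\{k\ge1:\ k=n\text{ or }|Y_k-y|>3\rho\}.$$
*Then $\mathbb E\tau\ge n/2$, and every $\mathcal G$-stopping time $0\le\nu\le\tau$ satisfies*
$$\mathbb E|H(\hat Z_\nu)-H(Y_\nu)|\le hV(y).$$
*The construction depends measurably on $y$.*

*Proof* Let $y^\circ=h\lfloor y/h\rfloor$. Choose $\ell=V(y^\circ)\ge1$ bounding $|a'|$, $|b|$ and $|b'|$ on $[y^\circ-10,y^\circ+10]$. Below we may enlarge $n_0$, depending only on $a_0$.

If $(h\ell)^{-2}<n_0$, take $n=1$, $\hat Z_0=y^\circ$ and independent noises. The assertions follow from Lemma 2.1(ii).

Otherwise take $n=\lfloor(h\ell)^{-2}\rfloor$. On the interval $|hr-y^\circ|\le10\rho$, put $\alpha(r)=a(hr)$ and $\beta(r)=hb(hr)$. Extend $\alpha$ by constants, and let $\beta$ go linearly to zero over a further distance $\sqrt n$ on each side. Since $h\ell\le\delta$, this is a local model. It depends only on $y^\circ$, so the formulas in Proposition 3.1 are measurable in $y$.

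Apply that proposition with the output started at $y/h$, and multiply both processes by $h$, keeping the names $\bar Z,\bar Y$. Then $\mathbb E|\bar Z_\nu-\bar Y_\nu|\le Ch$. Put $\hat Z_0=\bar Z_0$ if $|\bar Z_0-y|\le8\rho$, and $\hat Z_0=y^\circ$ otherwise. Drive $\hat Z$ and $Y$ by the noises of $\bar Z$ and $\bar Y$.

Let $\Theta$ be the first $k$ with $|\bar Z_k-y|>8\rho$. Let $\mathcal B$ be the event that the local diffusion moves farther than $\rho$ during one of the $n$ steps. Then $\Pr(\mathcal B)\le Cne^{-cn}\le1/n$. The local and the original coefficients agree within distance $9\rho$ of $y$. Outside $\mathcal B$, pathwise uniqueness therefore gives:

- $Y_k=\bar Y_k$ and $|Y_k-y|\le4\rho$ for $k\le\tau$;
- $\hat Z_k=\bar Z_k$ for $k<\Theta$, $k\le n$, and $|\hat Z_\Theta-y|\le9\rho$ if $\Theta\le n$.

From any state, either local process stays within $3\rho$ of that state for $n$ steps with probability at least $\frac34$. Indeed, its drift contributes at most $\rho$, and its martingale part has variance at most $\rho^2$. Applied to $\bar Y$, this gives $\mathbb E\tau\ge n(\frac34-\frac1n)\ge n/2$.

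Now apply the same fact to $\bar Z$ at the $\mathcal F$-stopping time $\Theta$. On $\{\Theta\le\nu\}$ we have $|\bar Z_\nu-y|>5\rho$ with conditional probability at least $\frac34$. Hence
$$\tfrac34\Pr(\Theta\le\nu)\le\Pr(|\bar Z_\nu-\bar Y_\nu|>\rho)+\Pr(\mathcal B)\le Cn^{-1/2}. \tag{16}$$

We split $\mathbb E|H(\hat Z_\nu)-H(Y_\nu)|$ into three parts.

- The event $\mathcal B^c\cap\{\nu<\Theta\}$ contributes at most $V(y)\,\mathbb E|\bar Z_\nu-\bar Y_\nu|$.
- On $\mathcal B^c\cap\{\Theta\le\nu\}$, the error is at most $\rho V(y)+\max_{\Theta\le k\le n}|H(\hat Z_k)-H(\hat Z_\Theta)|$. This event lies in the $\mathcal F_\Theta$-measurable event $\{\Theta\le\nu,\ |\hat Z_\Theta-y|\le9\rho\}$. By Lemma 2.1(ii), it contributes at most $\rho V(y)\Pr(\Theta\le\nu)$.
- By Lemma 2.1(ii) and the Cauchy–Schwarz inequality, $\mathcal B$ contributes at most $\rho V(y)\Pr(\mathcal B)^{1/2}$.

In view of (16) and $\rho n^{-1/2}=h$, each part is at most $hV(y)$. □

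**Theorem 3.1** *Let Assumption 2.1 hold and let $T>0$. For either choice of the input there is a causal coupling up to time $T$, with $Z_0=Y_0=0$, such that*
$$\mathbb E|H(Z_\nu)-H(Y_\nu)|\le C_T\,h$$
*for every $\mathcal G$-stopping time $\nu\le T/h^2$. The constant depends only on the model and on $T$. In case (B) it is independent of $T$. In case (D) it is independent of $T$ if $\nu$ is deterministic and $h\le h_0$, where $h_0$ depends only on the model.*

*Proof* Put $s_0=0$. At time $s_j$, apply Proposition 3.2 with $y=Y_{s_j}$, the input noise after $s_j$, and a new independent randomizer $U_j$. Keep the resulting output noise for $\tau_j$ steps, and put $s_{j+1}=s_j+\tau_j$. Let $U=(U_j)_j$.

Let $\mathcal H_j$ be generated by $U_0,\dots,U_{j-1}$, $s_j$ and the input noise up to $s_j$. Given $\mathcal H_j$, the output noise of block $j$ is i.i.d. with the correct law, and $\tau_j$ is one of its stopping times. The concatenated noise is therefore i.i.d., and we have a causal coupling.

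Let $\hat Z^j_k$, $k\ge s_j$, be the auxiliary input of block $j$, continued with the noise $\zeta$. Put $\hat Z_k=\hat Z_k^j$ for $s_j\le k<s_{j+1}$. The true input $Z$ starts at $0$ and is also driven by $\zeta$.

*Counting blocks.* For a sufficiently large $\lambda$, depending only on the model, let
$$\mathcal M=\sup_{kh^2\le T+2}\mathbb E\big[e^{\lambda|Y_k|}+e^{\lambda|Z_k|}\big],\qquad\mathcal J(t)=\{j:\ t-1\le s_jh^2\le t\}.$$
We have $\mathbb E[h^2\tau_j\mid\mathcal H_j]\ge1/V(Y_{s_j})$, and $|Y_k-Y_{s_j}|\le3$ for $s_j\le k<s_{j+1}$. For each weight $V$ there is thus a weight $\tilde V$ of the same form with
$$V(Y_{s_j})\le\mathbb E\Big[h^2\sum_{s_j\le k<s_{j+1}}\tilde V(Y_k)\ \Big|\ \mathcal H_j\Big].$$
The blocks are disjoint and satisfy $h^2\tau_j\le1$. Summation gives
$$\mathbb E\sum_{j\in\mathcal J(t)}V(Y_{s_j})\le C\mathcal M,\qquad t\le T+1. \tag{17}$$

*The distance between $\hat Z$ and $Y$.* Given $\mathcal H_j$, the time $\min\{(\nu-s_j)_+,\tau_j\}$ is a stopping time of the output noise of block $j$. Apply Proposition 3.2 to it, sum over the blocks with $s_jh^2\le T$, and use (17). This gives
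$$\mathbb E|H(\hat Z_\nu)-H(Y_\nu)|\le C(T+1)\mathcal Mh. \tag{18}$$
If $\nu=k$ is deterministic, only blocks in $\mathcal J(kh^2)$ matter, and the factor $T+1$ can be dropped.

*The distance between $Z$ and $\hat Z$.* Let $g_j=|H(\hat Z^j_{s_j})-H(\hat Z^{j-1}_{s_j})|$, with $\hat Z^{-1}_0=0$. This jump is at most the initial error of block $j$ plus the final error of block $j-1$. Proposition 3.2 and (17) give the first of the bounds
$$\mathbb E\sum_{j\in\mathcal J(t)}g_j\le C\mathcal Mh\quad(t\le T+1),\qquad\mathbb EV(\hat Z_k)\le C\mathcal M\quad(kh^2\le T). \tag{19}$$
For the second, bound $V(\hat Z_k)$ by $\sum_{j\in\mathcal J(kh^2)}V(\hat Z^j_k)$, apply Lemma 2.1(i) over one unit of time, and use (17).

Put $e_k=|H(Z_k)-H(\hat Z_k)|$. By Lemma 2.1(iii),
$$e^{-\Lambda kh^2}e_k-\sum_{j:\,s_j\le k}e^{-\Lambda s_jh^2}g_j-h^3\sum_{i<k}e^{-\Lambda(i+1)h^2}\big(V(Z_i)+V(\hat Z_i)\big)$$
is an $\mathcal F$-supermartingale starting at zero. Optional stopping and (19) yield
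$$\mathbb Ee_\nu\le C(T+1)e^{2|\Lambda|T}\mathcal Mh,\qquad\mathbb Ee_k\le C\mathcal Mh\sum_{i=0}^{\lceil T\rceil}e^{\Lambda i}\quad(kh^2\le T).$$
Together with (18) and Lemma 2.1(i), this proves the general assertion and the assertion for case (D).

In case (B), the two processes themselves form a local model for every $n$, after rescaling. Apply Proposition 3.1 with $n\ge\max\{n_0,T/h^2\}$ and $\bar Y_0=0$. Then $Z=h(\bar Z-\bar Z_0)$ and $Y=h\bar Y$ satisfy $\mathbb E|Z_\nu-Y_\nu|\le2Ch$. □

## 4 Error estimates for the optimal value

**Definition 4.1** (*Multistage problem*) Let $0=t_0<\dots<t_M\le T$ be multiples of $h^2$. At date $t_m$, the decision maker observes $\xi_m\in\mathbb R$ and chooses $x_m$ from a standard Borel space. The sequence $x=(x_0,\dots,x_M)$ must lie in a given Borel set $\mathbb X$. The cost $\mathcal C(\xi,x)$ is a real Borel function. We assume that there are Borel functions $L_m\ge0$ and a number $L$ such that, for all $x\in\mathbb X$ and all $\xi,\xi'$,
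$$|\mathcal C(\xi,x)-\mathcal C(\xi',x)|\le\sum_{m=0}^ML_m(x_{0:m})\,|\xi_m-\xi'_m|,\qquad\sum_{m=0}^ML_m(x_{0:m})\le L. \tag{20}$$
A *policy* for a scenario law $\mathbb Q$ is a sequence of Borel functions $x_m(\xi_{0:m})$ that is $\mathbb Q$-almost surely feasible and has integrable cost. The infimum of the expected cost over all policies is $v^*(\mathbb Q)$.

The generic problem of [11] is the convex case with $t_m=m$, $\mathcal C=\sum_mC_m(\xi_m,x_m)$ and constant $L_m$. A date at which costs occur but no decision is taken has a one-point decision space. Thus the definition also covers separate time scales for decisions and observations.

Let $\mathbb P$ and $\mathbb P^N$ be the laws of $(X_{t_m})_m$ and $(X^N_{t_m})_m$. We can now state the main result.

**Theorem 4.1** *Let $X$ solve (1) with Lipschitz coefficients, and let the lattice of Algorithm 2.1 satisfy Assumption 2.1. For every $T$ there is a constant $C_T$, depending only on $T$ and the model, such that the following holds for all $N$ and all problems of Definition 4.1.*

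*For every policy under one of the laws $\mathbb P,\mathbb P^N$, there is a policy under the other whose expected cost is larger by at most $C_TL2^{-N}$. In particular, if either optimal value is finite, then so is the other, and*
$$|v^*(\mathbb P)-v^*(\mathbb P^N)|\le C_T\,L\,2^{-N}. \tag{21}$$

*In case (B), $C_T$ can be chosen independent of $T$. This also holds in case (D), if the weights $L_m$ do not depend on the decisions and $N\ge N_0$, where $N_0$ depends only on the model.*

*Proof* Let the process for which the policy is given be the output in Theorem 3.1. Write $\xi'$ and $\xi$ for the values of $H(Y)$ and $H(Z)$ at the dates, and let $x=x(\xi')$.

For $0\le r<L$, let $m(r)$ be the first index $m$ with $\sum_{i\le m}L_i(x_{0:i})>r$, or $M$ if there is none. Then $t_{m(r)}/h^2$ is a $\mathcal G$-stopping time. By (20) and Theorem 3.1,
$$\mathbb E|\mathcal C(\xi,x)-\mathcal C(\xi',x)|\le\int_0^L\mathbb E|\xi_{m(r)}-\xi'_{m(r)}|\,dr\le C_TLh. \tag{22}$$
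If the weights do not depend on the decisions, $m(r)$ is deterministic. So the constant in (22) has the stated dependence on $T$.

It remains to turn $x$ into a policy for $\xi$. The decision $x_m$ is a function of $U$ and the input noise up to date $t_m$. The input is Markov and $H$ is injective. Given $\xi$, the noise segments between consecutive dates are therefore independent, and the law of the $m$-th segment depends only on $(\xi_{m-1},\xi_m)$.

Without changing the joint law, we may represent this segment as a Borel function of $(\xi_{m-1},\xi_m,U'_m)$, where the $U'_m$ are independent uniform variables, independent of $(\xi,U)$. Then
$$x_m=F_m(\xi_{0:m},U,U'),$$
with $(U,U')$ independent of $\xi$. By Fubini's theorem, almost every fixed value of $(U,U')$ gives a policy. At least one of these policies has expected cost at most $\mathbb E\,\mathcal C(\xi,x)$. Now (22) completes the proof. □

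The rate is exact for each individual model and each choice of dates.

**Proposition 4.1** *Under the assumptions of Theorem 4.1, there are $c_T>0$ and $N_T$ with the following property. For $N\ge N_T$, any dates as in Definition 4.1, and any constants $L_1,\dots,L_M\ge0$ with sum $L$, some problem with these weights satisfies*
$$v^*(\mathbb P)-v^*(\mathbb P^N)\ge c_T\,L\,2^{-N}.$$

*Proof* Take $\mathcal C(\xi,x)=\sum_{m\ge1}L_m\operatorname{dist}(\xi_m,H(h\mathbb Z))$. The lattice value is zero.

By Lemma 2.1(i), there is $r=r(T)$ such that $|S_{t_m-h^2}|\le r$ with probability at least $\frac12$. For the diffusion started at $y$, we have
$$\big(S_{h^2}-y-\sqrt{a(y)}\,W_{h^2}\big)/h\to0$$
in probability, uniformly for $|y|\le r$. A normal variable with variance in $[a_0,1]$ and arbitrary mean has distance at least $\frac14$ from $\mathbb Z$ with probability at least $c$. For small $h$, the event
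$$\{|S_{t_m}|\le r+1,\ \operatorname{dist}(S_{t_m},h\mathbb Z)\ge h/8\}$$
thus has probability at least $c/4$.

Finally, $H'$ has no zero. If $H'(y)=0$, then $\sigma(H(y))=0$, so (2) gives $|H'|\le C|H-H(y)|$, and $H$ would be constant. Hence $|H'|$ is bounded below on $[-r-2,r+2]$. The $m$-th term of the cost therefore has expectation at least $c_TL_mh$. □

## 5 Illustration by example

### 5.1 A storage problem

The following models satisfy Assumption 2.1 with $a=1$. The parameters $\sigma,\varkappa,\bar x$ and $X_0$ are positive constants.

| Dynamics | $H(y)$ | $b(y)$ |
|---|---|---|
| $dX=\varkappa(\bar x-X)\,dt+\sigma\,dW$ | $X_0+\sigma y$ | $\varkappa(\bar x-X_0)/\sigma-\varkappa y$ |
| $dX=X(\mu\,dt+\sigma\,dW)$ | $X_0e^{\sigma y}$ | $\mu/\sigma-\sigma/2$ |
| $dX=\varkappa(\bar x-X)\,dt+\sigma X\,dW$ | $X_0e^{\sigma y}$ | $\varkappa\bar xe^{-\sigma y}/(\sigma X_0)-\varkappa/\sigma-\sigma/2$ |

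Let $X$ be the price of a commodity, and let $x_m$ be the signed quantity bought at date $t_m$. Consider the cost $\sum_mx_m\xi_m+F(x)$, where $F$ collects holding, switching and fixed ordering costs. The set $\mathbb X$ may impose capacities, integer lot sizes and minimum operating periods.

If the total traded volume $\sum_m|x_m|$ is limited to $L$, then (20) holds with $L_m=|x_m|$. The error is at most $C_TL2^{-N}$, however often trading is allowed.

*Remark* The first model, that of Vašíček, belongs to case (D). For it, Theorem 4.1 also covers the bridge interpolation proposed in [11], with bridge expectations evaluated exactly. Consider an integrable running cost that is $L'$-Lipschitz in $X_t$. Between two dates, the bridge is an affine function of its endpoints, with coefficients in $[0,1]$, plus an independent Gaussian process. The expected cost given $\xi$ therefore satisfies (20) with constant weights and $L\le2L'T$. For $N\ge N_0$, lattice and bridge together have an error of at most $CL'T2^{-N}$.

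### 5.2 Comparison with the nested distance

A sharper estimate of the nested distance $\mathbf d$, whose definition is recalled in the Appendix, could not give (21).

**Proposition 5.1** *Let $H(y)=y$, $a=1$ and $b=0$. There is an absolute constant $c>0$ such that, for all $N$, all dates as in Definition 4.1 and all constant weights,*
$$\mathbf d(\mathbb P,\mathbb P^N)\ge c\,h\sum_{m=1}^ML_m\sqrt m.$$

*Proof* Under a bicausal coupling, $\xi_m-\xi'_m$ is a martingale starting at zero. Its $i$-th increment has absolute value at least $hd_i$, where
$$d_i=\operatorname{dist}\big((\xi_i-\xi_{i-1})/h,\ \mathbb Z\big)\le\tfrac12.$$
The normal variable $(\xi_i-\xi_{i-1})/h$ has variance at least one, so $\mathbb Ed_i^2\ge c_0$ for an absolute constant $c_0>0$. Since $\sum_{i\le m}d_i^2\le m/4$, this sum exceeds $c_0m/2$ with probability at least $2c_0$.

Burkholder's weak-type inequality [8] states that a martingale $f$ with $f_0=0$ satisfies
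$$r\,\Pr\Big(\sum_{i\le m}(f_i-f_{i-1})^2>r^2\Big)\le3\,\mathbb E|f_m|,\qquad r>0.$$
With $r=h\sqrt{c_0m/2}$, we get $\mathbb E|\xi_m-\xi'_m|\ge ch\sqrt m$. □

For Brownian motion, the comparison is as follows.

- *Long horizons.* Take $t_m=m$, $M=T$ and $L_m=1$, as in [11]. The nested distance is at least $chT^{3/2}$. The error in the optimal value is at most $ChT$.
- *Frequent decisions.* Take $T=1$, $M=h^{-2}$ and $L_m=1/M$. The nested distance is bounded away from zero. The error in the optimal value is at most $Ch$.

*Remark* Condition (20) cannot be replaced by a Lipschitz condition in the maximum norm. In the second situation above, the cost $\max_m|\xi_m-\xi_{m-1}|$ equals $h$ on the lattice. For Brownian motion, its expectation is of order $h\sqrt{\log(1/h)}$.

## 6 Conclusion

Under Assumption 2.1, the worst-case error of the birth-and-death lattice over the problems of Definition 4.1 is of exact order $L2^{-N}$ on a fixed horizon. It is unaffected by the number of stages, the dimension of the decisions, or a lack of convexity. The improvement over the nested distance comes from using a separate causal coupling for each of the two inequalities between the optimal values. The argument does not cover scenario-dependent feasible sets, multidimensional diffusions, or models that degenerate in the lattice coordinate.

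## Appendix

**The nested distance**

A coupling of two scenario processes $\xi\sim\mathbb P$ and $\xi'\sim\mathbb P'$ is *bicausal* if, for every $m$, each of $\xi_{m+1}$ and $\xi'_{m+1}$ has the same conditional law given $(\xi_{0:m},\xi'_{0:m})$ as given its own past. For constant weights $L_m$, the nested distance [16] is
$$\mathbf d(\mathbb P,\mathbb P')=\inf\ \mathbb E\sum_{m=0}^ML_m|\xi_m-\xi'_m|,$$
where the infimum is over all bicausal couplings.
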